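# Global convergence of damped Newton interior methods without inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Benoist and Orban proposed an interior method for nonconvex programming in which the barrier parameter is an unknown of Newton's method, damped by the same steplength as the other variables. The method has no inner iterations, and its global convergence was left open. We prove it for a suitable merit function and Hessian correction, and for every updating function whose rate is at least linear, however fast. If the primal iterates are bounded and the Mangasarian–Fromovitz condition holds on their closure, infeasible points included, then the optimality residual tends to zero. If the data are also analytic, or definable in an o-minimal structure, then the whole primal sequence converges to a KKT point, without strict complementarity or any second-order condition. At a nondegenerate minimizer, with exact Hessians, a subquadratic update and a suitable fraction to the boundary, the unit step is eventually accepted without second-order correction. An elastic variant requires bounded primal iterates but no constraint qualification. It approaches KKT points, infeasible stationary points, or a feasible point where the Mangasarian–Fromovitz condition fails.

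**Key words.** nonlinear programming, interior point method, primal-dual method, barrier parameter, global convergence, Kurdyka–Łojasiewicz inequality

**AMS subject classification.** 65K05, 90C26, 90C30, 90C51

## 1 Introduction

This paper deals with the nonlinear program

$$\begin{cases}\min & f(x),\\ \text{s.t.} & c(x)=0,\\ & x\ge 0,\end{cases}\tag{1.1}$$

whose data $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. Write $w=(x,y,z)$, $v=(x,z)$ and $\ell(w)=f(x)+y^\top c(x)-z^\top x$. The Karush–Kuhn–Tucker (KKT) conditions are

$$F(w):=\begin{pmatrix}\nabla_x\ell(w)\\ c(x)\\ XZe\end{pmatrix}=0,\qquad v\ge0,\tag{1.2}$$

with $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$.

Interior methods replace (1.2) by $F(w)=\mu\tilde e$, where $\tilde e=(0,0,e)$ and $\mu>0$. Since Fiacco and McCormick [13], their global theory has mostly rested on two nested loops. The inner loop freezes $\mu$ until the perturbed system is solved accurately enough, and only then does the outer loop reduce it.

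Methods that change $\mu$ more freely obtain their guarantees from some other safeguard. The adaptive strategies of [18] return to the nested scheme when progress is insufficient. The filter method of [19] uses a neighbourhood of the central path and a restoration phase. The linesearches of [12, 17] act on the optimality residual, which does not distinguish minimization from maximization. The single-loop method of [10] prescribes a slowly decreasing sequence of barrier parameters, needs a strictly feasible starting point and excludes nonlinear equalities.

Armand, Benoist and Orban [3] proposed to apply Newton's method in $(w,\mu)$ to

$$F(w)-\mu\tilde e=0,\qquad \theta(\mu)=0,\tag{1.3}$$

where $\theta$ is increasing, strictly convex and vanishes at zero. Their Algorithm 7.3 computes the Newton step $(d_k^w,d_k^\mu)$, backtracks on a merit function, and sets

$$w_{k+1}=w_k+\alpha_kd_k^w,\qquad \mu_{k+1}=\mu_k+\alpha_kd_k^\mu.\tag{1.4}$$

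It never tests the accuracy of an iterate. It was the most robust method in their experiments, but they left its global convergence open. Their later analysis [4] is set within a generic outer iteration. Hinder and Ye [15] also tie the decrease of $\mu$ to the steplength, but they allow a decrease only at an approximate solution of a barrier subproblem.

In this paper, we show that the coupling (1.4) can replace the inner iterations. Algorithm 7.3 of [3] leaves the merit function free. We specify one, together with a Hessian correction, and allow any $\theta$ whose Newton iteration converges at least linearly. Suppose that the primal iterates are bounded and that the Mangasarian–Fromovitz condition holds on their closure. We prove the following.

1. The multipliers are bounded, $\mu_k\to0$ and $F(w_k)\to0$ (Theorem 5.3). The barrier parameter may decrease arbitrarily fast. No centrality is imposed and the dual variables are never reset.
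2. If $f$ and $c$ are analytic or definable in an o-minimal structure, then $\sum_k\|x_{k+1}-x_k\|<\infty$. Hence $\{x_k\}$ converges to one KKT point, which may be degenerate and nonisolated (Theorem 6.2).
3. Suppose that a limit point is a nondegenerate minimizer, that exact Hessians are eventually used, that the update is subquadratic and that the fraction to the boundary tends to one fast enough. Then $\alpha_k=1$ for large $k$, and $\{w_k\}$ converges at the rate of $\{\mu_k\}$ (Theorem 7.2).

Theorem 8.1 removes the constraint qualification by applying the method to an elastic form of (1.1).

Convergence of the whole sequence has been obtained from Łojasiewicz-type inequalities for unconstrained descent methods [1], for some SQP methods [5] and, after a change of variables, for Bregman methods [7]. We borrow this technique. We know of no earlier result of this kind for a primal-dual interior method with nonconvex constraints.

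The proofs rest on one consequence of (1.4): $\mu_k\to0$ if and only if $\sum\alpha_k=\infty$. If the series converged, the barrier would keep the iterates away from the boundary, and the steps could not be short. The series therefore diverges, and this drives the residuals to zero, because a damped Newton step multiplies them by $1-\alpha_k$ up to errors that the merit function controls.

Section 2 collects the notation and the assumptions. Section 3 states the algorithm and Section 4 gives the basic estimates. Sections 5, 6 and 7 prove the three results above, and Section 8 treats the elastic variant.

## 2 Notation and assumptions

Norms are Euclidean unless marked otherwise, and inequalities between vectors hold component by component. At an iterate $w_k$ we write

$$g_k=\nabla f(x_k),\quad c_k=c(x_k),\quad A_k=\nabla c(x_k)\in\mathbb R^{n\times m},\quad r_k=g_k+A_ky_k-z_k .$$

The Newton step is $d_k^w=(d_k,d_k^y,d_k^z)$, and $d_k^v=(d_k,d_k^z)$. The letter $C$ denotes a positive constant that may depend on the run but not on $k$, and may change from one occurrence to the next. Numbered constants keep their values.

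**Assumption 2.1** The functions $f$ and $c$ are of class $C^2$ on $\mathbb R^n$.

**Assumption 2.2** The function $\theta:[0,\mu_0]\to\mathbb R$ is of class $C^1$, increasing and strictly convex, with $\theta(0)=0$. There exists $\gamma<1$ such that

$$\mu^+:=\mu-\frac{\theta(\mu)}{\theta'(\mu)}\le\gamma\mu\qquad\text{for all }\mu\in(0,\mu_0].$$

All three examples of [3, §3] satisfy this assumption. In particular, for $\mu_0<1$ and any $a>0$, the function $\theta(\mu)=\mu(1-\mu^a)^{-1/a}$ gives $\mu^+=\mu^{1+a}$.

We call a point $x\ge0$, feasible or not, *regular* if $\nabla c(x)$ has rank $m$ and there exists $h$ with $\nabla c(x)^\top h=0$ and $x+h>0$. At a feasible point this is the Mangasarian–Fromovitz condition. At a point $x>0$ it is only the rank condition.

**Assumption 2.3** The sequence $\{x_k\}$ is bounded and every point of its closure is regular.

Infeasible points are included because methods whose steps satisfy the linearized constraints can stall away from the feasible set [20]. The last two assumptions are used only where they are mentioned.

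**Assumption 2.4** The restrictions of $f$ and $c$ to bounded boxes are definable in one o-minimal structure on the real field.

This covers real analytic data, semialgebraic data, and data built from these with exponentials and logarithms [11].

**Assumption 2.5** The vector $w^*$ solves (1.2), and the second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$. Let $\mathcal A=\{i:x_i^*=0\}$. The columns of $\nabla c(x^*)$ and the coordinate vectors $e_i$, $i\in\mathcal A$, are linearly independent. The matrix $\nabla^2_{xx}\ell(w^*)$ is positive definite on their orthogonal complement, and $x^*+z^*>0$.

## 3 The merit function and the algorithm

With $d_k^\mu=\mu_k^+-\mu_k$, the update (1.4) reads $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\mu_k^+$.

**Proposition 3.1** *Suppose that Assumption 2.2 holds and that $\alpha_k\in(0,1]$ for all $k$. The map $\mu\mapsto\mu^+$ is positive and nondecreasing, the sequences $\{\mu_k\}$ and $\{\mu_k^+\}$ are nonincreasing, and $\mu_k\to0$ if and only if $\sum\alpha_k=\infty$.*

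**Proof.** Strict convexity gives $0<\theta(\mu)<\mu\theta'(\mu)$, so that $0<\mu^+<\mu$. Let $a<b$ and let $T_a,T_b$ be the tangents to $\theta$ at these points. We have $T_b(a)\le T_a(a)$, and $T_b$ is the steeper of the two. Hence $T_b(a^+)\le T_a(a^+)=0$, that is, $a^+\le b^+$. The other claims follow from $\mu_k>0$ and

$$(1-\alpha_k)\mu_k\le\mu_{k+1}\le(1-(1-\gamma)\alpha_k)\mu_k .\qquad\square$$

The step $d_k^w$ solves

$$\begin{pmatrix}H_k&A_k&-I\\ A_k^\top&0&0\\ Z_k&0&X_k\end{pmatrix}d_k^w=\mu_k^+\tilde e-F(w_k),\tag{3.1}$$

where $H_k$ is symmetric. For $H_k=\nabla^2_{xx}\ell(w_k)$, this is the Newton equation of (1.3).

The algorithm maintains a bound $\omega_k\ge\max\{8,\|(y_k,z_k)\|\}$ and the penalty parameter $\nu_k=\omega_k\log^2\omega_k\ge4\omega_k$. Put $q_k=d_k^\top(H_k+X_k^{-1}Z_k)d_k$. We require that (3.1) be nonsingular and that, for some constants $\lambda,\Lambda>0$,

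$$q_k+\tfrac14\nu_k\|c_k\|\ge\lambda\omega_k\|d_k\|^2\qquad\text{and}\qquad\|H_k\|\le\Lambda\omega_k.\tag{3.2}$$

The first condition is a curvature test along the step, in the spirit of [8]. It can be enforced by the following *standard rule*. Take $H_k=\nabla^2_{xx}\ell(w_k)+\delta I$, with the first $\delta$ among $0,\lambda\omega_k,2\lambda\omega_k,4\lambda\omega_k,\dots$ for which (3.1) is nonsingular and the test holds. If $A_k$ has rank $m$, any $\delta\ge\|\nabla^2_{xx}\ell(w_k)\|+\lambda\omega_k$ succeeds. The second condition in (3.2) then holds whenever $\{x_k\}$ is bounded.

The merit function at iteration $k$ is

$$\psi_k(w,\mu)=f(x)-\mu_k^+\sum_{i=1}^n\log x_i+\nu_k\|c(x)\|-y^\top c(x)+\sqrt\mu .\tag{3.3}$$

Its first three terms form the merit function used in the experiments of [3]. The fourth has the sign opposite to the one in the Lagrangian. It removes the multiplier step $d_k^y$, which may be very large, from the directional derivative. The last term rewards progress in $\mu$ and will eliminate the Maratos effect. The predicted decrease is

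$$\Delta_k=q_k+\nu_k\|c_k\|-2y_k^\top c_k+\frac{\mu_k-\mu_k^+}{2\sqrt{\mu_k}}.\tag{3.4}$$

**Algorithm 3.2**

Choose $w_0$ with $v_0>0$, $\mu_0>0$, $\omega_{-1}\ge8$ and $\eta,\beta,\bar\tau\in(0,1)$. For $k=0,1,\dots$:

1. If $\|(y_k,z_k)\|\le\omega_{k-1}$, set $\omega_k=\omega_{k-1}$. Otherwise set $\omega_k=2\|(y_k,z_k)\|$. Set $\nu_k=\omega_k\log^2\omega_k$.
2. Set $d_k^\mu=\mu_k^+-\mu_k$ and solve (3.1) with a matrix $H_k$ satisfying (3.2).
3. Choose $\tau_k\in[\bar\tau,1)$. Let $\tilde\alpha_k$ be the largest $\alpha\in(0,1]$ such that
$$v_k+\alpha d_k^v\ge(1-\tau_k)v_k.\tag{3.5}$$
4. Let $\alpha_k$ be the first $\alpha$ among $\tilde\alpha_k,\beta\tilde\alpha_k,\beta^2\tilde\alpha_k,\dots$ such that
$$\psi_k(w_k+\alpha d_k^w,\mu_k+\alpha d_k^\mu)\le\psi_k(w_k,\mu_k)-\eta\alpha\Delta_k.\tag{3.6}$$
5. Update $w_k$ and $\mu_k$ by (1.4).

**Proposition 3.3** *Suppose that Assumptions 2.1–2.2 hold. The derivative of $\psi_k$ at $(w_k,\mu_k)$ in the direction $(d_k^w,d_k^\mu)$ is $-\Delta_k$. Moreover, $q_k\le\Delta_k$ and*

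$$\Delta_k\ge\lambda\omega_k\|d_k\|^2+\tfrac14\nu_k\|c_k\|+\tfrac{1-\gamma}2\sqrt{\mu_k},\qquad d_k^\top X_k^{-1}Z_kd_k\le\Big(1+\frac\Lambda\lambda\Big)\Delta_k.\tag{3.7}$$

*In particular, Step 4 terminates.*

**Proof.** The first and third block rows of (3.1) give

$$z_k+d_k^z=g_k+H_kd_k+A_k(y_k+d_k^y)=\mu_k^+X_k^{-1}e-X_k^{-1}Z_kd_k.\tag{3.8}$$

Multiplying by $d_k^\top$ and using $A_k^\top d_k=-c_k$, we get

$$(g_k-\mu_k^+X_k^{-1}e)^\top d_k=-q_k+c_k^\top(y_k+d_k^y).\tag{3.9}$$

The last three terms of (3.3) have the directional derivatives $-\nu_k\|c_k\|$, $c_k^\top(y_k-d_k^y)$ and $d_k^\mu/(2\sqrt{\mu_k})$. Adding them to (3.9) gives $-\Delta_k$. Since $\|y_k\|\le\nu_k/4$,

$$\Delta_k\ge q_k+\tfrac12\nu_k\|c_k\|+\tfrac{1-\gamma}{2}\sqrt{\mu_k},$$

and the stated inequalities follow from (3.2). $\square$

## 4 Preliminary results

In Sections 4–7, the iterates are those of Algorithm 3.2. Under Assumption 2.3, we may add a constant to $f$ so that $f(x_k)\ge0$ for all $k$. Let $M$ bound the components of all the $x_k$, and define

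$$B_k=\sum_{i=1}^n\log\frac{M}{(x_k)_i}\ge0,\qquad E_k=f(x_k)+\mu_k^+B_k+\nu_k\|c_k\|-y_k^\top c_k+\sqrt{\mu_k}.$$

As in [10], the shift by $M$ makes the barrier term monotone in the barrier parameter. Note that

$$E_k\ge\mu_k^+B_k+\tfrac34\nu_k\|c_k\|+\sqrt{\mu_k}>0.\tag{4.1}$$

The first lemma describes the effect of one iteration.

**Lemma 4.1** *Under Assumptions 2.1–2.3, for all $k$,*

$$E_{k+1}-(\nu_{k+1}-\nu_k)\|c_{k+1}\|\le E_k-\eta\alpha_k\Delta_k,\tag{4.2}$$

$$g_k+A_ky_{k+1}-z_{k+1}=(1-\alpha_k)r_k-\alpha_kH_kd_k,\tag{4.3}$$

$$\|r_{k+1}\|\le(1-\alpha_k)\|r_k\|+C\omega_{k+1}\alpha_k\|d_k\|,\tag{4.4}$$

$$\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+C\alpha_k^2\|d_k\|^2,\tag{4.5}$$

$$x_{k+1}^\top z_{k+1}=(1-\alpha_k)x_k^\top z_k+\alpha_kn\mu_k^++\alpha_k^2d_k^\top(H_kd_k+r_k)-\alpha_kc_k^\top(y_{k+1}-y_k).\tag{4.6}$$

**Proof.** Inequality (4.2) follows from (3.6) and $\mu_{k+1}^+B_{k+1}\le\mu_k^+B_{k+1}$. Identity (4.3) follows from the first block row of (3.1). Its left-hand side differs from $r_{k+1}$ by $(g_{k+1}-g_k)+(A_{k+1}-A_k)y_{k+1}$, which gives (4.4). Taylor's formula and $A_k^\top d_k=-c_k$ give (4.5). Finally, the third block row yields

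$$x_{k+1}^\top z_{k+1}=(1-\alpha_k)x_k^\top z_k+\alpha_kn\mu_k^++\alpha_k^2d_k^\top d_k^z,$$

and substituting $d_k^z=H_kd_k+A_kd_k^y+r_k$ gives (4.6). $\square$

Regularity enters the convergence analysis through the next lemma only.

**Lemma 4.2** *Under Assumptions 2.1–2.3, there exist $\delta>0$ and a bounded sequence $\{b_k\}\subset\mathbb R^n$ such that, for all $k$, the singular values of $A_k$ are at least $\delta$, and*

$$b_k\ge\delta e,\qquad\|b_{k+1}-b_k\|\le C\alpha_k\|d_k\|,\qquad b_k^\top(z_k+d_k^z)\le C(1+\omega_k\|d_k\|).\tag{4.7}$$

**Proof.** Let $K$ be the closure of $\{x_k\}$, which is compact. The bound on the singular values follows by continuity. Let $\bar x\in K$ and let $\bar h$ be given by its regularity. Near $\bar x$, the orthogonal projector $P(x)$ onto the kernel of $\nabla c(x)^\top$ is of class $C^1$, and $x+P(x)\bar h>0$. Gluing these maps with a smooth partition of unity, we obtain a $C^1$ map $b$ on a neighbourhood of $K$ such that

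$$b(x)>0\qquad\text{and}\qquad\nabla c(x)^\top(b(x)-x)=0 .$$

On $K$, this map is Lipschitz continuous and its components are bounded away from zero. Put $b_k=b(x_k)$. The two expressions in (3.8) give

$$(b_k-x_k)^\top(z_k+d_k^z)=(b_k-x_k)^\top(g_k+H_kd_k),\qquad x_k^\top(z_k+d_k^z)=n\mu_k^+-z_k^\top d_k.$$

The sum of the right-hand sides is at most $C(1+\omega_k\|d_k\|)$. $\square$

The last lemma takes the place of a centrality condition. It shows that a large barrier term forces a large predicted decrease.

**Lemma 4.3** *Under Assumptions 2.1–2.3, for all $k$,*

$$\mu_k^+B_k\le C(\Delta_k+\sqrt{\mu_k}\log\omega_k).$$

**Proof.** We omit the index $k$ and write $\underline x=\min_ix_i$. Multiply (3.8) by $b^\top$ and use (4.7) and the Cauchy–Schwarz inequality:

$$\frac{\delta\mu^+}{\underline x}\le\mu^+b^\top X^{-1}e\le C(1+\omega\|d\|)+(b^\top X^{-1}Zb)^{1/2}(d^\top X^{-1}Zd)^{1/2}.$$

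By (3.7), $\|z\|\le\omega$ and $\underline x\le M$, the right-hand side is at most $C+C(\omega\Delta/\underline x)^{1/2}$. One of these two terms is at least half of the left-hand side. In both cases,

$$\frac1{\underline x}\le\frac{C\omega(1+\Delta)}{(\mu^+)^2}.$$

Hence $B\le n\log(M/\underline x)\le C(\log\omega+|\log\mu^+|+\Delta)$. Multiply by $\mu^+$ and use $\mu^+(1+|\log\mu^+|)\le C\sqrt\mu$. $\square$

## 5 Global convergence analysis

We first show that the penalty parameter settles. The exponent in $\nu_k=\omega_k\log^2\omega_k$ is used twice: it is large enough for the second part of the proof and small enough for the third.

**Proposition 5.1** *Suppose that Assumptions 2.1–2.3 hold. Then $\omega_k$ and $\nu_k$ are constant for large $k$.*

**Proof.** Each change more than doubles $\omega_k$, so it suffices to prove that $\{\omega_k\}$ is bounded.

*Growth of the multipliers.* Since $z_{k+1}>0$, Lemma 4.2 gives

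$$\delta\|z_{k+1}\|\le b_k^\top z_{k+1}\le(1-\alpha_k)b_k^\top z_k+C\alpha_k(1+\omega_k\|d_k\|).\tag{5.1}$$

The quantity $\alpha_k\|d_k\|=\|x_{k+1}-x_k\|$ is bounded, so $\|z_{k+1}\|\le C\omega_k$. By (4.3) and $\|r_k\|\le C\omega_k$, we also have $\delta\|y_{k+1}\|\le\|A_ky_{k+1}\|\le C\omega_k$. Therefore

$$\omega_{k+1}\le C\omega_k.\tag{5.2}$$

Let $\xi_k=b_k^\top z_k+\|r_k\|$. From (4.4), (4.7), (5.1) and (5.2),

$$\xi_{k+1}\le(1-\alpha_k)\xi_k+C_0\alpha_k(1+\omega_k\|d_k\|).\tag{5.3}$$

Put $\Omega_k=\max\{1,2C_0,\xi_0,\dots,\xi_k\}$. Since $A_ky_k=r_k+z_k-g_k$, we have $\|(y_k,z_k)\|\le C(1+\xi_k)$, and hence $\omega_k\le C\Omega_k$. Thus (5.3) implies

$$\xi_{k+1}\le\Omega_k\big(1-\tfrac12\alpha_k+C_1\alpha_k\|d_k\|\big).$$

Define

$$J=\Big\{k:\|d_k\|>\frac1{2C_1}\Big\},\qquad S_k=1+\sum_{j\in J,\ j<k}\alpha_j\|d_j\|.$$

Then $\Omega_{k+1}=\Omega_k$ for $k\notin J$, and $\log\Omega_{k+1}\le\log\Omega_k+C_1\alpha_k\|d_k\|$ for $k\in J$. It follows that

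$$\log\omega_k\le CS_k.\tag{5.4}$$

*A decreasing sequence.* As in [6], we divide the merit function by the penalty parameter. The left-hand side of (4.2), divided by $\nu_k$, equals

$$\frac{E_{k+1}}{\nu_{k+1}}+\Big(\frac1{\nu_k}-\frac1{\nu_{k+1}}\Big)\big(E_{k+1}-\nu_{k+1}\|c_{k+1}\|\big).$$

The last factor is at least $-\omega_{k+1}\|c_{k+1}\|$, and $\|c_{k+1}\|\le\frac43E_{k+1}/\nu_{k+1}$ by (4.1). Hence

$$(1-\varepsilon_k)\frac{E_{k+1}}{\nu_{k+1}}\le\frac{E_k-\eta\alpha_k\Delta_k}{\nu_k},\qquad\varepsilon_k:=\frac43\,\omega_{k+1}\Big(\frac1{\nu_k}-\frac1{\nu_{k+1}}\Big).$$

For $t\ge8$, the derivative of $-1/(t\log^2t)$ is at most $2/(t^2\log^2t)$. With (5.2), this gives

$$\varepsilon_k\le C\int_{\omega_k}^{\omega_{k+1}}\frac{\mathrm dt}{t\log^2t},$$

so that $\sum\varepsilon_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}\varepsilon_k\le\frac12$, and for $k\ge k_0$ let

$$U_k=\frac{E_k}{\nu_k}\prod_{j=k_0}^{k-1}(1-\varepsilon_j).$$

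The product lies in $[\frac12,1]$, and therefore

$$0<U_{k+1}\le U_k-\frac\eta2\,\frac{\alpha_k\Delta_k}{\nu_k}.\tag{5.5}$$

*Boundedness of $\{S_k\}$.* Let $k\in J$ with $k\ge k_0$. By (3.7), $\omega_k\le C\Delta_k$. Lemma 4.3 and (3.7) then give $E_k\le C(\log\omega_k+\Delta_k)\le C\Delta_k$. We thus have both

$$U_k\le C\frac{\Delta_k}{\nu_k}\qquad\text{and}\qquad\frac{\|d_k\|^2}{\log^2\omega_k}=\frac{\omega_k\|d_k\|^2}{\nu_k}\le C\frac{\Delta_k}{\nu_k}.$$

Taking the geometric mean of these inequalities, and using (5.5) and (5.4), we obtain

$$\sqrt{U_k}-\sqrt{U_{k+1}}\ge\frac{U_k-U_{k+1}}{2\sqrt{U_k}}\ge\frac{\alpha_k\|d_k\|}{C\log\omega_k}\ge\frac{S_{k+1}-S_k}{CS_k}\ge\frac1C\log\frac{S_{k+1}}{S_k}.$$

The inequality between the two ends also holds for $k\notin J$, since then $S_{k+1}=S_k$. Summing over $k\ge k_0$ shows that $\{S_k\}$ is bounded, and (5.4) concludes the proof. $\square$

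Let $\omega$ and $\nu$ denote the final values of $\omega_k$ and $\nu_k$. For large $k$, (4.2) becomes

$$E_{k+1}\le E_k-\eta\alpha_k\Delta_k.\tag{5.6}$$

Since $E_k>0$ and $\|x_{k+1}-x_k\|^2\le C\alpha_k\Delta_k$, we deduce that

$$\sum_k\alpha_k\Delta_k<\infty\qquad\text{and}\qquad\alpha_k\|d_k\|\to0.\tag{5.7}$$

The next result is where the coupling (1.4) is essential.

**Proposition 5.2** *Suppose that Assumptions 2.1–2.3 hold. Then $\sum\alpha_k=\infty$.*

**Proof.** Suppose that the series converges, so that $\alpha_k\to0$. By Proposition 3.1, $\mu_k$ and $\mu_k^+$ are bounded away from zero. By (4.1) and (5.6), $\{B_k\}$ is bounded, so $x_k\ge\epsilon e$ for some $\epsilon>0$. By (3.7), $1+\|d_k\|^2\le C\Delta_k$. Together with (3.9) and $q_k\le\Delta_k$, this gives $c_k^\top d_k^y\le C\Delta_k$.

Suppose that $\alpha_k<\tilde\alpha_k$ for some large $k$. Then the trial value $\alpha=\alpha_k/\beta$ was rejected. For this value, $\alpha\|d_k\|\le\epsilon/2$ by (5.7), and $\alpha\|d_k^y\|\le2\omega/\beta$. We expand $\psi_k$, using $c(x_k+\alpha d_k)=(1-\alpha)c_k+O(\alpha^2\|d_k\|^2)$ and the concavity of the square root:

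$$\begin{aligned}\psi_k(w_k+\alpha d_k^w,\mu_k+\alpha d_k^\mu)-\psi_k(w_k,\mu_k)&\le-\alpha\Delta_k+\alpha^2c_k^\top d_k^y+C\alpha^2\|d_k\|^2\\&\le-\alpha(1-C\alpha)\Delta_k.\end{aligned}\tag{5.8}$$

As $\alpha_k\to0$, this contradicts the rejection when $k$ is large enough.

Hence $\alpha_k=\tilde\alpha_k<1$ for all large $k$, and (3.5) is an equality in some component. That component satisfies $\alpha_k(d_k^v)_i/(v_k)_i\le-\bar\tau$. However, $\alpha_k(d_k)_i/(x_k)_i\to0$ for every $i$, and by (3.8),

$$\alpha_k\frac{(d_k^z)_i}{(z_k)_i}\ge-\alpha_k-\alpha_k\frac{(d_k)_i}{(x_k)_i}\to0.$$

This is a contradiction. $\square$

**Theorem 5.3** *Suppose that Assumptions 2.1–2.3 hold. Then the sequence $\{w_k\}$ generated by Algorithm 3.2 is bounded, $\mu_k\to0$ and $F(w_k)\to0$. In particular, every limit point of $\{w_k\}$ satisfies (1.2).*

**Proof.** The first two claims follow from Propositions 5.1, 5.2 and 3.1. Let

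$$R_k=\|r_k\|^2+\|c_k\|+x_k^\top z_k.$$

By (4.4) and the convexity of the square, $\|r_{k+1}\|^2\le(1-\alpha_k)\|r_k\|^2+C\alpha_k\|d_k\|^2$. By (4.6),

$$x_{k+1}^\top z_{k+1}\le(1-\alpha_k)x_k^\top z_k+\tfrac12\alpha_k\|r_k\|^2+C\alpha_k(\mu_k+\|d_k\|^2+\|c_k\|).$$

Adding these two inequalities to (4.5) and using (3.7), we get

$$R_{k+1}\le(1-\tfrac12\alpha_k)R_k+C_2\alpha_k\Delta_k.\tag{5.9}$$

Thus, for $k>j$,

$$R_k\le R_j\prod_{i=j}^{k-1}(1-\tfrac12\alpha_i)+C_2\sum_{i\ge j}\alpha_i\Delta_i .$$

Let $k\to\infty$ and then $j\to\infty$. Proposition 5.2 and (5.7) give $R_k\to0$. Since $v_k>0$, this implies $F(w_k)\to0$. $\square$

## 6 Convergence of the whole sequence

Theorem 5.3 still allows the iterates to drift along a continuum of KKT points. To exclude this, we use Kurdyka's form of the Łojasiewicz inequality [16, Theorem 1].

**Lemma 6.1** *Let $\varphi$ be a positive, differentiable function on a bounded open set, definable in an o-minimal structure. There exist $\rho>0$ and a nonincreasing integrable function $\kappa:(0,\rho)\to(0,\infty)$ such that*

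$$\kappa(\varphi(p))\,\|\nabla\varphi(p)\|\ge1\qquad\text{whenever }\varphi(p)<\rho.$$

In [16], $\kappa$ is a multiple of the derivative of a positive, increasing, definable function. It is therefore integrable and monotone near zero. If it is nondecreasing, it can be replaced by a constant.

We apply the lemma in the variables $u_i=\sqrt{x_i}$, to a function that contains neither the barrier nor $\mu$.

**Theorem 6.2** *Suppose that Assumptions 2.1–2.4 hold. Then the iterates of Algorithm 3.2 satisfy*

$$\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and $\{x_k\}$ converges to a KKT point of (1.1). If the multipliers at that point are unique, then $\{w_k\}$ converges.*

**Proof.** Let $V_k=E_k+\frac{\eta}{2C_2}R_k$ and $D_k=\Delta_k+R_k>0$. By (5.6) and (5.9), for large $k$,

$$\alpha_kD_k\le C(V_k-V_{k+1}).\tag{6.1}$$

Hence $V_k$ eventually decreases strictly to a limit $V_\infty\ge0$. Put $G_k=V_k-V_\infty>0$. With $u^2=(u_1^2,\dots,u_n^2)$, define

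$$\varphi(u,y)=f(u^2)+y^\top c(u^2)-V_\infty,\qquad p_k=(X_k^{1/2}e,\,y_k).$$

The gradient of $\varphi$ at $p_k$ is $\big(2X_k^{1/2}(r_k+z_k),\,c_k\big)$. Since $\|X_k^{1/2}z_k\|^2\le\omega\,x_k^\top z_k$ and $\{c_k\}$ is bounded,

$$\|\nabla\varphi(p_k)\|^2\le CR_k\le CD_k.\tag{6.2}$$

Furthermore,

$$G_k-\varphi(p_k)=\mu_k^+B_k+\nu\|c_k\|-2y_k^\top c_k+\sqrt{\mu_k}+\tfrac{\eta}{2C_2}R_k .$$

Lemma 4.3 and (3.7) therefore give

$$|G_k-\varphi(p_k)|\le C_3D_k.\tag{6.3}$$

Take a bounded open box containing $\{p_k\}$, and apply Lemma 6.1 on the part of this box where $\varphi>0$. Let $k$ be large enough that $G_k<2\rho/3$. There are two cases.

- If $G_k\le2C_3D_k$, then $D_k^{-1/2}\le CG_k^{-1/2}$.
- Otherwise, (6.3) gives $G_k/2<\varphi(p_k)<\rho$. Lemma 6.1 and (6.2) then give $D_k^{-1/2}\le C\kappa(G_k/2)$.

In both cases $D_k^{-1/2}\le C\chi(G_k)$, where $\chi(t)=t^{-1/2}+\kappa(t/2)$ is nonincreasing and integrable near zero. By (3.7) and (6.1),

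$$\|x_{k+1}-x_k\|\le C\alpha_kD_k^{1/2}\le C(G_k-G_{k+1})\chi(G_k)\le C\int_{G_{k+1}}^{G_k}\chi(t)\,\mathrm dt .$$

The right-hand side is summable. The remaining claims follow from Theorem 5.3. $\square$

Suppose that $c$ is affine and $c(x_0)=0$, which includes bound-constrained problems. Then Theorems 5.3 and 6.2 also hold for the merit function used in [3], with predicted decrease $q_k$. Indeed, $c$ vanishes at all trial points, so that merit function is $\psi_k-\sqrt\mu$. Its Armijo condition implies (3.6), by concavity of the square root. Rejected steps are used only in (5.8), which remains valid with $q_k\ge\lambda\omega\|d_k\|^2$ in place of $\Delta_k$.

## 7 Local convergence analysis

When the iterates arrive near a solution, $\mu_k$ may be far smaller than the distance to it. The next lemma shows that the coupling repairs this discrepancy, whatever the steplengths are. It complements [3, Theorem 5.2] and [2], which treat full steps and steps to the fraction of the boundary, respectively.

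**Lemma 7.1** *Let $a_k\ge0$ and $0<\mu_k^+\le\mu_k$ tend to zero, let $\alpha_k\in(0,1]$ and let $p\in(1,2)$. Suppose that, for some $L>0$ and all large $k$,*

$$\mu_k^+\ge\mu_k^p,\qquad\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\mu_k^+,\qquad a_{k+1}\le(1-\alpha_k)a_k+\alpha_ka_k^+,$$

*where $a_k^+=L(a_k^2+\mu_k^+)$. Then $a_k=O(\mu_k)$.*

**Proof.** For $K>0$ and $\rho\in(0,1]$, the concavity of $t\mapsto t^\rho$ gives

$$a_k\le K\mu_k^\rho\ \text{ and }\ a_k^+\le K(\mu_k^+)^\rho\quad\Longrightarrow\quad a_{k+1}\le K\mu_{k+1}^\rho.\tag{7.1}$$

Choose $k_0$ such that, for $k\ge k_0$, the hypotheses hold, $a_k<1$, $\mu_k<1$, $La_k^{2-p}\le\frac12$ and $L(\mu_k^+)^{1/2}\le\frac12$. Choose $\rho\in(0,\frac12]$ with $a_{k_0}\le\mu_{k_0}^\rho$. If $k\ge k_0$ and $a_k\le\mu_k^\rho$, then

$$a_k^+\le\tfrac12a_k^p+\tfrac12(\mu_k^+)^{1/2}\le(\mu_k^+)^\rho.$$

By (7.1) and induction, $a_k\le\mu_k^\rho$ for all $k\ge k_0$.

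Now suppose that $a_k=O(\mu_k^\rho)$ for some $\rho\in(0,1)$, and let $\rho'=\min\{1,2\rho/p\}$. Then $a_k^+\le K(\mu_k^+)^{\rho'}$ for some $K$ and all $k\ge k_0$. Increase $K$ so that $a_{k_0}\le K\mu_{k_0}^{\rho'}$. By (7.1), $a_k=O(\mu_k^{\rho'})$. Since $2/p>1$, finitely many repetitions lead to the exponent one. $\square$

We recall some standard consequences of Assumption 2.5; see [13] and [3, Lemmas 4.2–4.5]. The matrix $F'(w^*)$ is nonsingular. Near $w^*$, the equation $F(w)=\mu\tilde e$ defines a path

$$w(\mu)=w^*+\mu w'(0)+o(\mu),$$

with $w'(0)\ne0$, and $v_i'(0)>0$ whenever $v_i^*=0$. For $(w,\mu)$ near $(w^*,0)$, one exact Newton step on this equation from $w$ ends within $C\|w-w(\mu)\|^2$ of $w(\mu)$.

**Theorem 7.2** *Suppose that Assumptions 2.1–2.3 hold, that $w^*$ satisfies Assumption 2.5 and that $x^*$ is a limit point of $\{x_k\}$. Then $w_k\to w^*$. Suppose in addition that $(1-\tau_k)\mu_k=o(\mu_k^+)$ and that, for some $p\in(1,2)$ and all large $k$,*

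$$H_k=\nabla^2_{xx}\ell(w_k)\qquad\text{and}\qquad\mu_k^+\ge\mu_k^p.$$

*Then*

(i) *$\alpha_k=1$ for all large $k$;*

(ii) *$w_k=w(\mu_k)+o(\mu_k)$ and $F(w_k)-\mu_k\tilde e=o(\mu_k)$;*

(iii) *$\|w_k-w^*\|/\mu_k\to\|w'(0)\|$. In particular, $\{w_k\}$ converges q-superlinearly if $\mu_k^+=o(\mu_k)$.*

**Proof.** By linear independence, $w^*$ is the only zero of $F$ with primal part $x^*$. It is also an isolated zero of $F$. The limit points of $\{w_k\}$ form a compact set of zeros of $F$, so $x^*$ is isolated among the limit points of $\{x_k\}$. By (5.7), the latter form a connected set. Hence $x_k\to x^*$, and then $w_k\to w^*$.

Let $a_k=\|w_k-w^*\|$ and $w_k^+=w_k+d_k^w$. For large $k$,

$$\|w_k^+-w(\mu_k^+)\|\le C\big(a_k^2+(\mu_k^+)^2\big),\qquad\text{so that}\qquad\|w_k^+-w^*\|\le C(a_k^2+\mu_k^+).$$

Since $w_{k+1}=(1-\alpha_k)w_k+\alpha_kw_k^+$, Lemma 7.1 gives $a_k=O(\mu_k)$. As $\mu_k^2=o(\mu_k^+)$, it follows that

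$$w_k^+=w(\mu_k^+)+o(\mu_k^+)=w^*+\mu_k^+w'(0)+o(\mu_k^+).\tag{7.2}$$

Hence there exist $\epsilon>0$ and $k_0$ such that $v_k^+\ge\epsilon\mu_k^+e$ for $k\ge k_0$. Decrease $\epsilon$ so that $v_{k_0}\ge\epsilon\mu_{k_0}e$. By (1.4) and induction, $v_k\ge\epsilon\mu_ke$ for all $k\ge k_0$.

We first check (3.5) with $\alpha=1$. If $v_i^*>0$, then $(v_k^+)_i/(v_k)_i\to1$. If $v_i^*=0$, this ratio is at least $\mu_k^+/(C\mu_k)$, which exceeds $1-\tau_k$ for large $k$. Thus $\tilde\alpha_k=1$ for large $k$.

We next check (3.6). The vectors $d_k$, $c_k$ and $c(x_k^+)$ are $O(\mu_k)$. Since $x_k\ge\epsilon\mu_ke$, we have $q_k=O(\mu_k)$, and so

$$\Delta_k=\frac{\mu_k-\mu_k^+}{2\sqrt{\mu_k}}+O(\mu_k).$$

Along the unit step, the barrier term of $\psi_k$ increases by at most $n\mu_k^+\log(M/(\epsilon\mu_k^+))=o(\sqrt{\mu_k})$. The term $\sqrt\mu$ decreases by at least $(\mu_k-\mu_k^+)/(2\sqrt{\mu_k})$. The other terms change by $O(\mu_k)$. Therefore

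$$\psi_k(w_k^+,\mu_k^+)-\psi_k(w_k,\mu_k)+\eta\Delta_k\le-\tfrac12(1-\eta)(1-\gamma)\sqrt{\mu_k}+o(\sqrt{\mu_k}),$$

which is negative for large $k$. This proves (i). Then $(w_{k+1},\mu_{k+1})=(w_k^+,\mu_k^+)$, and (ii) and (iii) follow from (7.2). $\square$

Conclusion (ii) is an asymptotic form of the agreement between $\mu_k$ and the residual observed numerically in [3]. When $\mu_k^+\ge\mu_k^p$, the condition on $\tau_k$ holds for $\tau_k=\max\{\bar\tau,1-\mu_k\}$.

The standard rule eventually selects the exact Hessian provided that $\nabla^2_{xx}\ell(w^*)-\lambda\omega I$ is positive definite on the subspace of Assumption 2.5. Indeed, by Finsler's lemma and continuity, there is then $K>0$ such that, for large $k$, the exact Newton step satisfies

$$d_k^\top\nabla^2_{xx}\ell(w_k)d_k+K\|c_k\|^2+K\sum_{i\in\mathcal A}(d_k)_i^2\ge\lambda\omega\|d_k\|^2 .$$

Eventually $K\|c_k\|\le\nu/4$ and $(z_k)_i/(x_k)_i\ge K$ for $i\in\mathcal A$, so the test in (3.2) is passed.

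## 8 Dispensing with the constraint qualification

Following the penalty-interior methods of [9, 14], consider the elastic problem

$$\begin{cases}\min&\sigma f(x)+e^\top(s+t),\\ \text{s.t.}&c(x)-s+t=0,\\ &(x,s,t)\ge0,\end{cases}\tag{8.1}$$

which has the form (1.1). Every nonnegative point is regular for (8.1). The Jacobian has rank $m$, and its kernel contains $(e,h_s,h_t)$ for any positive $h_s,h_t$ with $h_s-h_t=\nabla c(x)^\top e$.

The *elastic variant* performs iteration $k$ of Algorithm 3.2 on (8.1) with $\sigma=\sigma_k$, where $\sigma_0=1$ and

$$\sigma_{k+1}=\begin{cases}\sigma_k/2&\text{if }\|y_{k+1}\|_\infty>1/2,\\ \sigma_k&\text{otherwise.}\end{cases}$$

It still has no inner iteration and no accuracy test. We say that $x\ge0$ is *stationary for the infeasibility* if it satisfies the first-order conditions for minimizing $\|c(x)\|_1$ over $x\ge0$. These require the existence of $y$ and $z$ with

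$$\nabla c(x)y=z\ge0,\qquad x^\top z=0,\qquad\|y\|_\infty\le1,\qquad y_i=\operatorname{sign}c_i(x)\ \text{ if }c_i(x)\ne0.\tag{8.2}$$

**Theorem 8.1** *Suppose that Assumptions 2.1–2.2 hold and that the primal iterates $(x_k,s_k,t_k)$ of the elastic variant are bounded. Then one of the following holds.*

(i) *The parameter $\sigma_k$ is eventually constant, and every limit point of $\{x_k\}$ is a KKT point of (1.1).*

(ii) *We have $\sigma_k\to0$, and every limit point of $\{x_k\}$ is infeasible and stationary for the infeasibility.*

(iii) *We have $\sigma_k\to0$, and some limit point of $\{x_k\}$ is feasible and violates the Mangasarian–Fromovitz condition.*

*If Assumption 2.4 also holds, then $\{x_k\}$ converges in cases (i) and (ii).*

**Proof.** As before, we may suppose that $f(x_k)\ge0$. Define all quantities of index $k$ with the objective of iteration $k$. The objective and its derivatives are bounded on bounded sets, uniformly in $\sigma\in[0,1]$. Hence every estimate of Sections 3–5 that involves a single objective is unchanged.

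Among the basic estimates, only (4.2) and (4.4) involve two objectives. The first remains true, because $\sigma_{k+1}f(x_{k+1})\le\sigma_kf(x_{k+1})$. The second acquires the summable term $C(\sigma_k-\sigma_{k+1})$. The same term then appears in (5.3) and in the increments of $\log\Omega_k$, so (5.4) still holds. Propositions 5.1 and 5.2 and the relations (5.6) and (5.7) follow as before. Inequality (5.9) also acquires a term $C(\sigma_k-\sigma_{k+1})$, and we again obtain $R_k\to0$.

The primal-dual sequence is therefore bounded, and its limit points satisfy the KKT conditions of (8.1) for $\bar\sigma=\lim\sigma_k$:

$$\begin{gathered}\bar\sigma\nabla f(x)+\nabla c(x)y=z\ge0,\qquad x^\top z=0,\qquad c(x)=s-t,\\ \|y\|_\infty\le1,\qquad s_i(1-y_i)=t_i(1+y_i)=0\quad\text{for all }i.\end{gathered}\tag{8.3}$$

Suppose that $\bar\sigma>0$. Then $\sigma_k$ is eventually constant, and $\|y\|_\infty\le\frac12$ at every limit point. Hence $s=t=0$, and $(x,y/\bar\sigma,z/\bar\sigma)$ solves (1.2). This is case (i). Under Assumption 2.4, Theorem 6.2 applies to the tail of the sequence.

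Suppose now that $\bar\sigma=0$. By (8.3), every limit point satisfies (8.2). If no limit point is feasible, we are in case (ii). Then $\|y_k\|_\infty\to1$, so that $\sigma_k-\sigma_{k+1}=\sigma_k/2$ for all large $k$. In the proof of Theorem 6.2, replace $V_k$ by $V_k+K\sigma_k$ with $K$ large, replace $D_k$ by $D_k+\sigma_k$, and define $\varphi$ with $\sigma=0$. The decrease of $K\sigma_k$ absorbs the extra term in (5.9) and gives (6.1). The value and the gradient of $\varphi$ change by $O(\sigma_k)$, so the bounds by $D_k$ in (6.2) and (6.3) persist. Under Assumption 2.4, the rest of that proof shows that $\{x_k\}$ converges.

It remains to treat the case where $\bar\sigma=0$ and some limit point is feasible. We claim that some primal-dual limit point has $c(x)=0$ and $\|y\|_\infty\ge\frac12$. If all limit points are feasible, take a subsequence along which $\sigma_k$ has just been halved. Otherwise, the limit points of $\{x_k\}$ form a connected set by (5.7), so some feasible one is a limit of infeasible ones. At these, $\|y\|_\infty=1$, and the claim follows by compactness.

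If the point $x$ of the claim were regular for (1.1), with direction $h$, then (8.2) would give $(x+h)^\top z=0$. This would imply $z=0$ and then $y=0$, a contradiction. We are therefore in case (iii). $\square$

In particular, suppose that the data are analytic and that the Mangasarian–Fromovitz condition holds on the feasible set only. Then, whenever the primal iterates of the elastic variant are bounded, $\{x_k\}$ converges to a KKT point or to an infeasible stationary point.

## 9 Conclusions

Damping the barrier parameter together with the other variables is enough to globalize a primal-dual linesearch method. For bounded primal iterates with regular closure, Algorithm 3.2 drives the optimality residual to zero without solving any barrier subproblem. On analytic or definable problems, its primal iterates converge. Under the hypotheses of Theorem 7.2, the same iteration passes by itself to unit Newton steps along the central path.

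The analysis gives no bound on the number of iterations, and the limit is only guaranteed to satisfy first-order conditions. For nonlinear constraints or infeasible starting points, the proofs use the term $-y^\top c(x)$ in (3.3), and we do not know whether the plain exact penalty function suffices there. Finally, the merit function (3.3) has not been tested numerically.
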